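\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{SafePredict as a Riemann Sum: A Short Proof That Refusals Control the Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
\emph{SafePredict}, due to Kocak, Ramirez, Erkip and Shasha, withholds some of the predictions of an arbitrary online predictor so that the remaining ones asymptotically meet a target error rate $\epsilon$. We prove its validity theorem from one algebraic identity and one integration. The excess loss is a Riemann sum for the logistic curve, and the two terms of the bound are the area under the curve and the error of the sum. No regret bound or concentration inequality is needed. The argument applies to every learning rate $\eta$, and gives the original constants when $(1-\epsilon)\eta\le 1.79$. The original statement has no restriction on $\eta$, but it needs one: we give a one-round counterexample whenever $(1-\epsilon)\eta\ge4$. The same argument covers the adaptive version of the algorithm without an ensemble of $2^T$ virtual experts.
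\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

When a wrong answer is costly, a prediction system may do better to give no answer. A diagnostic tool, for instance, can pass a case on to a physician. Its users will then want to know how often it errs on the cases it keeps.

SafePredict \cite{krs} controls this error rate for any data and any base predictor. It lowers its probability of predicting after a loss above the target and raises it after a loss below the target. Its main guarantee, Theorem~3.1 of \cite{krs}, bounds the excess error in terms of the variance of the number of predictions. We derive this guarantee directly from the update rule.

\subsection{Prior Work}

The trade-off between errors and refusals goes back to Chow \cite{chow}. Kocak et al.\ \cite{krs} treat refusal as an expert with constant loss and run exponential weights \cite{lw,vovk} on that expert and the base predictor. Their proof splits the expected loss into a mix-loss and a mixability gap, and imports a lemma for each from de Rooij et al.\ \cite{rooij}. The second lemma rests in turn on Bernstein's bound for cumulant generating functions.

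The shortest earlier route we know is to specialize Lemmas~3 and~4 of Cesa-Bianchi, Mansour and Stoltz \cite{cms} to two experts and a constant learning rate. As stated, those lemmas cover $(1-\epsilon)\eta\le1$. We compare this route with ours in Section~3.1.

Our ingredients have precedents. Dawid and Vovk \cite{dv} and Kapralov and Panigrahy \cite{kp} analyze strategies that are functions of a single running sum by comparing the payoff with the integral of the function. Harvey et al.\ \cite{harvey} write the regret for two experts as a discrete integral, and Kwon and Mertikopoulos \cite{km} split regret into a continuous-time term and a discretization error. The inequality in eq.~(\ref{key}) below is known in logistic regression, where it is derived from self-concordance; see Bach \cite{bach} and Lemma~9 of Faury et al.\ \cite{faury}. Our bound for general $\eta$ can also be obtained from Bernstein's bound, so what we offer is the proof. None of these results is assumed below.

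\subsection{Contributions}

\begin{enumerate}
\item We give a short, self-contained proof of the validity theorem, in a form that holds for every $\eta>0$. For small $\eta$, its variance term is about half of the one in \cite{krs}.
\item We show that both inequalities of the original theorem can fail for large $\eta$. We recover them on exactly the range of $\eta$ for which the one-round estimate in the original proof is true.
\item We deduce the guarantees for the doubling trick and for Adaptive SafePredict, the latter without the equivalence lemma of \cite{krs}.
\end{enumerate}

Section~2 recalls the problem and the algorithm. Section~3 proves validity and then discusses the learning rate. Section~4 treats the adaptive algorithm, and Section~5 concludes.

\subsection{Notation}

Table~\ref{tab} lists our symbols, most of which come from \cite{krs}. Logarithms are natural, and integrals are oriented, so that $\int_r^s=-\int_s^r$.

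\begin{table}[!htbp]
\caption{Symbols Used in the Paper}\label{tab}
\centering
\begin{tabular}{r p{4.6cm} c}
\toprule
Symbol & Meaning & Sec.\\
\midrule
$\epsilon$ & Target error rate & 2.1\\
$l_{P,t}$ & Loss of the base predictor $P$ & 2.1\\
$w_{P,t},w_{D,t}$ & Probabilities of predicting, refusing & 2.1\\
$T^*,V^*$ & Mean and variance of the number of predictions & 2.1\\
$L^*_{P,T}$ & Expected loss on those predictions & 2.1\\
$\eta$ & Learning rate & 2.2\\
$a,\ \Lambda$ & $(1-\epsilon)\eta$ and $\log(1/w_{D,1})$ & 3.1\\
$\phi(a)$ & $e^a-1-a$ & 3.1\\
$p(s)$ & Logistic curve, $1/(1+e^s)$ & 3.1\\
$s_t$ & Log-odds of refusing & 3.1\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Background}

This section recalls the setting and the algorithm of \cite{krs}.

\subsection{Problem Formulation}

A base predictor $P$ suffers arbitrary losses $l_{P,1},\ldots,l_{P,T}\in[0,1]$, and a target $\epsilon>0$ is given. Before seeing $l_{P,t}$, a meta-algorithm passes on the prediction of $P$ with probability $w_{P,t}$ and refuses with probability $w_{D,t}=1-w_{P,t}$. Put
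\begin{gather*}
T^*=\sum_{t=1}^T w_{P,t},\qquad V^*=\sum_{t=1}^T w_{P,t}w_{D,t},\\
L^*_{P,T}=\sum_{t=1}^T w_{P,t}\,l_{P,t}.
\end{gather*}
Note that $V^*\le T^*$. We call $L^*_{P,T}-\epsilon T^*$ the \emph{excess loss}.

\begin{definition}
The meta-algorithm is \emph{valid} if $\limsup_{T^*\to\infty}L^*_{P,T}/T^*\le\epsilon$.
\end{definition}

\subsection{The SafePredict Update}

SafePredict takes an initial probability $w_{P,1}\in(0,1)$ and a learning rate $\eta>0$. After round $t$ it sets
\begin{equation}
w_{P,t+1}=\frac{w_{P,t}e^{-\eta l_{P,t}}}{w_{P,t}e^{-\eta l_{P,t}}+w_{D,t}e^{-\eta\epsilon}}.\label{update}
\end{equation}

\section{Reliable Prediction by Comparing Areas}

The whole proof of the validity theorem is in Section~3.1. Section~3.2 explains why the statement needed a correction, and Section~3.3 removes the need to know $V^*$ in advance.

\subsection{Validity}

Write
\[
a=(1-\epsilon)\eta,\quad \Lambda=\log(1/w_{D,1}),\quad \phi(a)=e^a-1-a.
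\]
The ratio $\phi(a)/a^2=\frac12+\frac a6+\cdots$ increases with $a$. Let $a_0=1.793\ldots$ be the point where it reaches~$1$. Inequalities (\ref{first}) and (\ref{second}) below are the two conclusions of Theorem~3.1 of \cite{krs}.

\begin{theorem}\label{main}
Let $P$ be arbitrary, $\epsilon<1/2$ and $0<w_{P,1}<1$. For every $\eta>0$, the error rate of SafePredict obeys
\begin{equation}
\frac{L^*_{P,T}}{T^*}\le\epsilon+\frac{\Lambda}{\eta T^*}+\frac{\phi(a)V^*}{\eta T^*}.\label{all}
\end{equation}
In particular, if $a\le a_0$, then
\begin{equation}
\frac{L^*_{P,T}}{T^*}\le\epsilon+\frac{\Lambda}{\eta T^*}+\frac{(1-\epsilon)^2\eta V^*}{T^*}.\label{first}
\end{equation}
If in addition $\eta$ equals $\eta^*=\sqrt{\Lambda/V^*}/(1-\epsilon)$, then
\begin{equation}
\frac{L^*_{P,T}}{T^*}\le\epsilon+(1-\epsilon)\frac{2\sqrt{\Lambda V^*}}{T^*}.\label{second}
\end{equation}
\end{theorem}

The idea is to follow the log-odds of refusing. In each round they take a step, and the excess loss of the round, times $\eta$, is the signed area of a rectangle over that step. The height of the rectangle is read off a fixed curve. However often the log-odds turn back, the signed areas under the curve cancel, and only the errors of the rectangles accumulate.

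\begin{proof}[Proof of Theorem \ref{main}]
Let $p(s)=1/(1+e^s)$ and $s_t=\log(w_{D,t}/w_{P,t})$. Then $w_{P,t}=p(s_t)$, and eq.~(\ref{update}) says that
\[
s_{t+1}-s_t=\eta(l_{P,t}-\epsilon).
\]
This step lies in $[-a,a]$ because $\epsilon<1/2$. For every real $u$ we have $p(s_t+u)=w_{P,t}/(w_{P,t}+w_{D,t}e^u)$, so
\begin{align}
|p(s_t)-p(s_t+u)|&=\frac{w_{P,t}w_{D,t}\,|e^u-1|}{w_{P,t}+w_{D,t}e^u}\nonumber\\
&\le w_{P,t}w_{D,t}\,(e^{|u|}-1),\label{key}
\end{align}
since the denominator is at least $\min(1,e^u)$. Integrate over $u$ between $0$ and $s_{t+1}-s_t$. As $\int_0^a(e^u-1)\,du=\phi(a)$, a step in either direction satisfies
\begin{equation}
\eta\,w_{P,t}(l_{P,t}-\epsilon)\le\int_{s_t}^{s_{t+1}}\!p(s)\,ds+\phi(a)\,w_{P,t}w_{D,t}.\label{step}
\end{equation}
Summing over $t$ and using $p>0$ gives
\begin{align*}
\eta(L^*_{P,T}-\epsilon T^*)-\phi(a)V^*&\le\int_{s_1}^{s_{T+1}}\!p(s)\,ds\\
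&\le\int_{s_1}^{\infty}p(s)\,ds\\
&=\log(1+e^{-s_1})=\Lambda.
\end{align*}
This is (\ref{all}). Inequality (\ref{first}) follows from $\phi(a)\le a^2$, and (\ref{second}) follows by substituting $\eta^*$.
\end{proof}

For comparison, the route through \cite{cms} rewrites the excess loss as regret against a fictitious expert and telescopes a logarithmic potential. It then centers the losses, replaces the exponential by a quadratic upper bound, linearizes a logarithm, and evaluates a two-point variance. The same potential appears here as an area. The last four steps are replaced by integrating (\ref{key}), in which the variance $w_{P,t}w_{D,t}$ is already a factor and nothing restricts $\eta$.

Since $V^*$ itself depends on $\eta$, inequality (\ref{second}) concerns any run in which $\eta=\eta^*$. For such a run, \emph{the condition $a\le a_0$ is automatic when $w_{P,1}\le1/2$}, which includes the value $1/2$ used in the experiments of \cite{krs}. Indeed, convexity then gives $\Lambda\le2w_{P,1}\log2$, while $V^*\ge w_{P,1}/2$. Hence $a^2=\Lambda/V^*\le4\log2<a_0^2$.

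The asymptotic conclusion of \cite{krs} needs no added condition.

\begin{corollary}
Let $\epsilon<1/2$ and $0<w_{P,1}<1$. If $\eta=\Theta(1/\sqrt{V^*})$, then SafePredict is valid for every $P$.
\end{corollary}

\begin{proof}
Since $V^*\ge w_{P,1}w_{D,1}$, the quantity $a$ is bounded, and so $\phi(a)=O(\eta^2)$. By (\ref{all}), the excess loss is at most $O(\sqrt{V^*})=O(\sqrt{T^*})$.
\end{proof}

\subsection{Large Learning Rates}

In \cite{krs}, inequalities (\ref{first}) and (\ref{second}) are asserted without the condition $a\le a_0$. The cause is Lemma~3.3 there, which quotes Lemma~4 of \cite{rooij} with the factor $\eta$ in place of $(e^\eta-1-\eta)/\eta$. The resulting one-round estimate is equivalent to (\ref{step}) with $a^2$ in place of $\phi(a)$.

That estimate is false for every $a>a_0$. When $l_{P,t}=1$, the left side of (\ref{step}) exceeds the integral by
\[
\log\bigl(1+w_{D,t}(e^a-1)\bigr)-a\,w_{D,t},
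\]
and the ratio of this to $w_{P,t}w_{D,t}$ tends to $\phi(a)$ as $w_{D,t}\to0$. Thus the constant in (\ref{step}) is the best possible. The next result shows that no other proof can remove the restriction on $\eta$ altogether.

\begin{proposition}
(i) For every $\epsilon<1/2$ and $a\ge4$, there is a one-round run that violates (\ref{first}). (ii) There is a run with $\eta=\eta^*$ that violates (\ref{second}).
\end{proposition}

\begin{proof}
(i) Take $T=1$, $l_{P,1}=1$ and $w_{D,1}=a^{-2}$. Then (\ref{first}) reads
\[
(a-1)(1-a^{-2})\le2\log a.
\]
At $a=4$ the left side is $2.8125$ and the right side is less than $2.78$. The difference of the two sides has derivative $1-2a^{-1}+a^{-2}-2a^{-3}$, which is positive for $a\ge4$.

(ii) Take $\epsilon=1/3$, $\eta=3b$ and $s_1=-3b/2$, where $b\ge2$, and repeat the losses $1,0,0$ four times. The log-odds cycle through $-3b/2,\ b/2,\ -b/2$. Since $p(b/2)+p(-b/2)=1$,
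\[
\eta(L^*_{P,T}-\epsilon T^*)=4b\tanh(3b/4)\ge3.6\,b.
\]
This exceeds $2\Lambda=2\log(1+e^{3b/2})\le3b+0.1$. When $\eta=\eta^*$, however, (\ref{second}) bounds the same quantity by $2\Lambda$.

It remains to arrange $\eta=\eta^*$, that is, $4b^2V^*=\Lambda$. At $b=2$ we have $V^*\ge8p(1)p(-1)>1$, so $4b^2V^*>16>\Lambda$. As $b\to\infty$ we have $4b^2V^*\le48b^2e^{-b/2}\to0$, while $\Lambda\to\infty$. By continuity, equality holds for some $b>2$.
\end{proof}

\subsection{Choosing the Learning Rate}

Algorithm~3 of \cite{krs} tunes $\eta$ by the doubling trick. Block $k=1,2,\ldots$ restarts SafePredict from $w_{P,1}$, with $(1-\epsilon)\eta$ equal to $a_k=\sqrt{\Lambda/2^k}$ and a counter set to zero. After each update, the product of the two new weights is added to the counter. The block ends once the counter exceeds $2^k$. The usual summation over blocks now gives validity. For the uniform start it also gives the constant in Theorem~3.6 of \cite{krs}.

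\begin{corollary}
Let $\epsilon<1/2$ and $0<w_{P,1}<1$. SafePredict with the doubling trick is valid for every $P$. If $w_{P,1}=1/2$, then
\[
\frac{L^*_{P,T}}{T^*}\le\epsilon+(1-\epsilon)\frac{2\sqrt2}{\sqrt2-1}\,\frac{\sqrt{\Lambda V^*}}{T^*}.
\]
\end{corollary}

\begin{proof}
Let round $T$ lie in block $K$, and let $V_k$ be the contribution of block $k$ to $V^*$. A product of the two weights is at most $1/4$, so the stopping rule gives
\begin{align}
V_k&\le2^k+\tfrac14\le\tfrac98\,2^k &&(k\le K),\label{up}\\
V_k&\ge2^k+w_{P,1}w_{D,1}-\tfrac14 &&(k<K).\label{low}
\end{align}
Put $c=\phi(a_1)/a_1^2$, so that $\phi(a_k)\le ca_k^2$ for all $k$. By (\ref{all}) and (\ref{up}), the excess loss of block $k$ is at most $(1-\epsilon)(1+9c/8)\sqrt{2^k\Lambda}$. Summing over the blocks,
\[
L^*_{P,T}-\epsilon T^*\le(1-\epsilon)\Bigl(1+\frac{9c}8\Bigr)\frac{\sqrt{2\Lambda}}{\sqrt2-1}\,(2^{K/2}-1).
\]
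By (\ref{low}) we have $2^K\le2V^*+2\le 2T^*+2$, which proves validity.

If $w_{P,1}=1/2$, then $a_1<1$, so $c\le e-2<8/9$. Moreover, (\ref{low}) and the first round of block $K$ give $V^*\ge2^K-2+\frac14\ge(2^{K/2}-1)^2$. These two estimates yield the stated bound.
\end{proof}

\section{Adaptive SafePredict}

To recover quickly after a bad stretch, Adaptive SafePredict \cite{krs} follows each update with a shift of weight. Given $\alpha_t\in[0,1)$ and $\beta_t\in(0,1]$, it sets
\[
w_{P,t+1}=\alpha_t+(\beta_t-\alpha_t)\,p(r_t),\qquad r_t=s_t+\eta(l_{P,t}-\epsilon),
\]
where $s_t=\log(w_{D,t}/w_{P,t})$ as before. The original analysis represents this rule as exponential weights over $2^T$ experts. For us, the shift is a jump from $r_t$ to $s_{t+1}$, and it is enough to bound the area that the jump restores. As in Herbster and Warmuth's analysis of Fixed Share \cite{hw}, the point is that the shift preserves a known fraction of a weight.

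\begin{corollary}
Theorem~\ref{main} holds for Adaptive SafePredict with $\Lambda$ replaced throughout by $\log(1/(w_{D,1}\Delta_T))$, where $\Delta_T=\prod_{t=1}^{T-1}(1-\alpha_t)$.
\end{corollary}

\begin{proof}
Inequality (\ref{step}) holds with $r_t$ as the upper limit of the integral. The shift satisfies
\begin{align*}
w_{D,t+1}&=(1-\alpha_t)(1-p(r_t))+(1-\beta_t)\,p(r_t)\\
&\ge(1-\alpha_t)(1-p(r_t)).
\end{align*}
Since $\log(1-p)$ is an antiderivative of $p$, this says that $\int_{s_{t+1}}^{r_t}p\le-\log(1-\alpha_t)$. Therefore
\[
\sum_{t=1}^T\int_{s_t}^{r_t}p=\int_{s_1}^{r_T}p+\sum_{t=1}^{T-1}\int_{s_{t+1}}^{r_t}p\le\log\frac1{w_{D,1}\Delta_T}.
\]
Summing (\ref{step}) gives (\ref{all}) with the new $\Lambda$, and the other two bounds follow as before.
\end{proof}

This is Corollary~4.1.1 of \cite{krs}, with the same correction for large $\eta$.

\section{Conclusion}

The validity of SafePredict follows from two properties of the logistic curve. Its tail has finite area, and its change over one step is at most a fixed multiple of the variance of the decision to predict. Together they give a bound for every learning rate, which carries over to restarts and weight shifting.

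The original inequality (\ref{first}) holds for $(1-\epsilon)\eta\le a_0$ and is false in general for $(1-\epsilon)\eta\ge4$. We do not decide it between these values. The original proof does not apply there either, and (\ref{all}) remains available.

\end{document}
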